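\documentclass[11pt]{article}
\usepackage[hmargin=2.5cm,vmargin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\prox}{prox}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\be}{\bm{\beta}}
\newcommand{\hb}{\hat{\bm{\beta}}}
\newcommand{\tb}{\tilde{\bm{\beta}}^{/i}}
\newcommand{\hth}{\hat{\bm{\theta}}}
\newcommand{\de}{\bm{\delta}}
\newcommand{\av}{\bm{a}}\newcommand{\bv}{\bm{b}}\newcommand{\cv}{\bm{c}}
\newcommand{\ev}{\bm{e}}\newcommand{\gv}{\bm{g}}\newcommand{\sv}{\bm{s}}
\newcommand{\tv}{\bm{t}}\newcommand{\uv}{\bm{u}}\newcommand{\vv}{\bm{v}}
\newcommand{\wv}{\bm{w}}\newcommand{\xv}{\bm{x}}\newcommand{\yv}{\bm{y}}
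\newcommand{\zv}{\bm{z}}\newcommand{\zero}{\bm{0}}
\newcommand{\Av}{\bm{A}}\newcommand{\Bv}{\bm{B}}\newcommand{\Dv}{\bm{D}}
\newcommand{\Gv}{\bm{G}}\newcommand{\Iv}{\bm{I}}\newcommand{\Jv}{\bm{J}}
\newcommand{\Kv}{\bm{K}}\newcommand{\Lv}{\bm{L}}\newcommand{\Mv}{\bm{M}}
\newcommand{\Nv}{\bm{N}}\newcommand{\Qv}{\bm{Q}}\newcommand{\Uv}{\bm{U}}
\newcommand{\Xv}{\bm{X}}\newcommand{\Yv}{\bm{Y}}\newcommand{\Zv}{\bm{Z}}

\title{\textbf{\Large Short Proofs of the Equivalence and Smoothing Theorems\\ for Approximate Leave-One-Out}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a linear predictor is trained by solving
\begin{equation}\label{eq:problem}
  \hb\in\argmin_{\be\in\RR^p}\;\sum_{j=1}^n\ell(\xv_j^\top\be;y_j)+R(\be),
\end{equation}
with a convex loss $\ell$ and a convex regularizer $R$. Wang, Zhou, Maleki, Lu and Mirrokni derived approximate leave-one-out (ALO) formulas from the primal, dual and proximal forms of \eqref{eq:problem}. They proved that the three agree for smooth problems, and they reached nonsmooth problems as limits of smoothed ones. We give shorter proofs of both results. For the equivalence, the dual and proximal Jacobians are read off from one lemma on penalized least squares. For the limits, we measure the distance to each kink in units of the bandwidth. The optimality equations then remain regular at bandwidth zero, and one use of the implicit function theorem controls the minimizers, gradients and Hessians together. The argument covers nonsmooth losses and regularizers at once and needs no coercivity.
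\end{abstract}

\section{Introduction}

\subsection{Motivation}
Given data $(y_j,\xv_j)\in\RR\times\RR^p$, $j=1,\dots,n$, one often wants to know how well the estimator \eqref{eq:problem} predicts a new response. Leave-one-out cross validation answers this question with little bias, but it requires $n$ further fits. ALO replaces each of them by an explicit correction to $\hb$.

Wang et al.\ \cite{WZ} gave three ways to compute the correction. Their central theorem says that the three coincide for twice differentiable problems \cite[Theorems 6.1--6.3]{WZ}. Their primal and proximal formulas for nonsmooth problems rest on three limit theorems \cite[Theorems 4.1, 4.2 and 5.1]{WZ}. In this paper we derive all of these statements from two observations.

The first concerns the equivalence. The dual method differentiates the residual of a penalized least squares problem, and the proximal method differentiates the solution of another one. Only the design and the response differ. One expansion therefore gives both Jacobians, and it never differentiates the conjugate $R^*$.

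The second concerns the limits. If a convex function $f$ with a kink at $v$ is smoothed with bandwidth $h$, the resulting derivative $\dot f_h$ becomes discontinuous as $h\to0$. However, $t\mapsto\dot f_h(v+ht)$ converges, together with its derivative, to a smooth function. Taking $t$ as an extra unknown turns the singular limit into a regular perturbation of a nonsingular system. The resulting Lemma~\ref{lem:rescale} takes the place of the ten lemmas in \cite[Section 11.2]{WZ}.

The statements in \cite{WZ} contain two misprints, and their condition on the kernel must be read as positivity inside its support. Remarks~\ref{rem:compare}, \ref{rem:kernel} and~\ref{rem:active} give the details.

\subsection{Other Related Work}
The primal--dual equivalence and the two primal limits first appeared in \cite{WZconf}. Rahnama Rad and Maleki \cite{RM} studied the smooth primal formula in high dimensions and computed its limit for a particular smoothing of the $\ell_1$ penalty. Leave-one-out formulas for support vector machines, including ones based on bordered matrices, go back to \cite{OW,CVBM}. Recent papers bound the statistical error of ALO for nonsmooth penalties \cite{Auddy,Lin,Bellec}, a question we do not address.

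Our ingredients have close precedents. Reducing a deletion formula to weighted least squares is classical \cite{Pregibon}. The description of the residual as a proximal map is a form of Moreau's decomposition \cite{Moreau}; it is used for the LASSO in \cite{TT} and underlies the dual method of \cite{WZ}. Nobel, LeJeune and Cand\`es \cite{NLC} express ALO through the Jacobian of the fitted values. For nonsmooth regularizers with a locally constant active set, they compute this Jacobian from a bordered system like \eqref{eq:B}. The relation between the Hessians of $f$ and $f^*$ can be found in \cite{Crouzeix}, and \cite{WZ} uses it too.

The idea behind Lemma~\ref{lem:rescale} is borrowed from the analysis of penalty and barrier methods \cite{FM,Bertsekas}, where one adds multiplier estimates as unknowns and applies the implicit function theorem at parameter zero. That smoothing a kink by a density produces its distribution function is familiar from \cite{CM}. Our contribution is to use these ideas to shorten the proofs of \cite{WZ}.

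\subsection{Organization of the Paper}
Section~\ref{sec:prelim} recalls the three formulas. Sections~\ref{sec:primal} and~\ref{sec:prox} state the limit theorems, and Section~\ref{sec:equiv} states the equivalence theorem. Section~\ref{sec:discussion} compares the arguments with the original ones. The proofs are in Section~\ref{sec:proofs}. A reader interested only in the equivalence needs Sections~\ref{sec:prelim}, \ref{sec:equiv} and~\ref{ssec:proof-equiv}.

\subsection{Notation}
Vectors and matrices are set in bold. The matrix $\Xv$ has rows $\xv_j^\top$, index sets in subscripts select submatrices, and $\ev_k$ is the $k$th coordinate vector. Norms are Euclidean or operator norms. Dots denote derivatives of scalar functions, and $\dot f_\pm$ are the one-sided derivatives. For a closed proper convex function $f$, we write $f^*$ for its Fenchel conjugate and $\prox_f(\zv)$ for the minimizer of $\frac12\|\zv-\cdot\|^2+f$.

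\section{Preliminaries}\label{sec:prelim}

\subsection{Problem Description}
Throughout, $\ell_j=\ell(\cdot\,;y_j)$ and $R$ are finite convex functions, $\hb$ is a minimizer in \eqref{eq:problem}, and $i$ is the observation to be left out. The tuning parameter is part of $R$. Whenever the derivatives exist, we set
\begin{gather*}
 g_j=\dot\ell_j(\xv_j^\top\hb),\qquad d_j=\ddot\ell_j(\xv_j^\top\hb),\qquad \Dv=\diag[d_j],\qquad \Qv=\nabla^2R(\hb),\\
 \Mv=\Qv+\Xv^\top\Dv\Xv,\qquad \Lv_i=\sum_{j\ne i}d_j\xv_j\xv_j^\top .
\end{gather*}
The dual problem minimizes $\sum_j\ell_j^*(-\theta_j)+R^*(\Xv^\top\bm\theta)$. In the smooth case its solution is $\hth=-\gv$, and $\Xv^\top\hth=\nabla R(\hb)$. The \emph{surrogates} $\tilde\ell_j$ and $\tilde R$ are the second-order Taylor polynomials of $\ell_j$ at $\xv_j^\top\hb$ and of $R$ at $\hb$.

\subsection{Standard Tools}
For closed proper convex $f$, we have $\uv=\prox_f(\zv)$ if and only if $\zv-\uv\in\partial f(\uv)$. Also $\sv\in\partial f(\xv)$ if and only if $\xv\in\partial f^*(\sv)$, and then $f^*(\sv)=\sv^\top\xv-f(\xv)$ \cite[Theorem 23.5]{Rock}.

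The Sherman--Morrison formula will be used in the following form. If $\Nv$ is invertible and $H=\xv^\top\Nv^{-1}\wv$, then $\Nv-d\wv\xv^\top$ is invertible exactly when $dH\neq1$, and in that case
\begin{equation}\label{eq:SM}
 \xv^\top(\Nv-d\wv\xv^\top)^{-1}\wv=\frac{H}{1-dH}.
\end{equation}

For the limit theorems we need the implicit function theorem with a continuous parameter \cite[Theorem 15.1]{Deimling}. Suppose that $T(\bm\xi,h)$ and $\partial_{\bm\xi}T(\bm\xi,h)$ are jointly continuous near $(\bm\xi_0,0)$, that $T(\bm\xi_0,0)=\zero$, and that $\partial_{\bm\xi}T(\bm\xi_0,0)$ is invertible. Then for small $h$ the map $T(\cdot,h)$ has exactly one zero $\bm\xi_h$ in a fixed neighborhood of $\bm\xi_0$, and $\bm\xi_h\to\bm\xi_0$. Replacing $h$ by $|h|$ covers maps defined only for $h\ge0$.

\subsection{The Three ALO Formulas}
The following definitions are those of \cite{WZ} for smooth problems.

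\paragraph{Primal.} The surrogate leave-$i$-out objective $\sum_{j\neq i}\tilde\ell_j(\xv_j^\top\be)+\tilde R(\be)$ has gradient $-\xv_ig_i$ at $\hb$ and Hessian $\Qv+\Lv_i$. When this Hessian is invertible, the minimizer is
\begin{equation}\label{eq:primal}
 \tb=\hb+(\Qv+\Lv_i)^{-1}\xv_ig_i .
\end{equation}
We have $\Mv\succeq\Qv+\Lv_i\succeq\zero$. So by \eqref{eq:SM}, this step is defined exactly when $\Mv$ is invertible and $d_iH_{ii}\ne1$, where $H_{ii}=\xv_i^\top\Mv^{-1}\xv_i$. The prediction is then
\begin{equation}\label{eq:pred}
 \xv_i^\top\tb=\xv_i^\top\hb+\frac{H_{ii}}{1-d_iH_{ii}}\,g_i .
\end{equation}

\paragraph{Dual.} Let $\Kv=\diag[\ddot\ell_j^*(g_j)^{1/2}]$, $\Xv_u=\Kv^{-1}\Xv$ and $\yv_u=\Kv\hth+\Xv_u\hb$. Let $\Jv^{\rm D}$ be the Jacobian of $\prox_{R^*(\Xv_u^\top\cdot)}$ at $\yv_u$. The dual prediction is
\begin{equation}\label{eq:dual}
 K_{ii}\,\tilde y_{u,i},\qquad\text{where}\quad \tilde y_{u,i}=y_{u,i}-K_{ii}\hat\theta_i/J^{\rm D}_{ii}.
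\end{equation}

\paragraph{Proximal.} Let $\Jv$ be the Jacobian of $\prox_R$ at $\hb-\Xv^\top\gv$. The proximal estimate is
\begin{equation}\label{eq:prox}
 \tb_{\rm P}=\hb+(\Iv-\Jv+\Jv\Lv_i)^{-1}\Jv\xv_ig_i .
\end{equation}

\section{Smoothing in the Primal Domain}\label{sec:primal}

\subsection{A Common Setting}
Let $\phi$ be a $C^1$ probability density that is positive on $(-1,1)$ and zero elsewhere, and let $\Phi$ be its distribution function. A support $[-C,C]$ reduces to this one by rescaling $h$. The smoothing of a scalar function $f$ is
\begin{equation}\label{eq:smooth}
 f_h(z)=\int f(z-hs)\phi(s)\,ds .
\end{equation}
It preserves convexity. We write the objective of \eqref{eq:problem} and its smoothed version as
\[
 P(\be)=F(\be)+\sum_k f_k(\av_k^\top\be),\qquad P_h(\be)=F(\be)+\sum_k f_{k,h}(\av_k^\top\be),
\]
where $F$ and the $f_k$ are finite and convex. Put $v_k=\av_k^\top\hb$. Let $V$ be the set of $k$ such that $f_k$ has a kink at $v_k$, and let $S$ contain the other indices. Let $\Av$ have rows $\av_k^\top$, $k\in V$.

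\begin{assumption}\label{as:main}
The following hold at $\hb$.
\begin{enumerate}
\item $F$ is $C^2$ near $\hb$, and $f_k$ is $C^2$ near $v_k$ for $k\in S$.
\item $\nabla F(\hb)+\sum_k\gamma_k\av_k=\zero$, where $\gamma_k=\dot f_k(v_k)$ for $k\in S$ and $\dot f_{k,-}(v_k)<\gamma_k<\dot f_{k,+}(v_k)$ for $k\in V$.
\end{enumerate}
\end{assumption}

Let $\Yv=\nabla^2F(\hb)+\sum_{k\in S}\ddot f_k(v_k)\av_k\av_k^\top$. The limits are expressed through a bordered matrix $\Bv$ and, when it is invertible, the diagonal blocks of its inverse:
\begin{equation}\label{eq:B}
 \Bv=\begin{bmatrix}\Yv&\Av^\top\\ \Av&\zero\end{bmatrix},\qquad
 \Bv^{-1}=\begin{bmatrix}\Gv&\ast\\ \ast&-\Uv\end{bmatrix},\qquad W_{ii}=\xv_i^\top\Gv\xv_i .
\end{equation}
We write $\tb_h$ for the step \eqref{eq:primal} computed from $P_h$ at its minimizer $\hb_h$. That both are well defined for small $h$ is part of each conclusion below.

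\subsection{Nonsmooth Loss}
Here $F=R$, $f_k=\ell_k$ and $\av_k=\xv_k$, so that $\Av=\Xv_{V,\cdot}$.

\begin{theorem}[{cf.\ \cite[Theorem 4.1]{WZ}}]\label{thm:loss}
Suppose that Assumption~\ref{as:main} holds and $\Bv$ is invertible. Then, as $h\downarrow0$,
\[
 \xv_i^\top\tb_h\to\xv_i^\top\hb+\alpha_i\gamma_i,\qquad
 \alpha_i=\begin{cases}W_{ii}/(1-d_iW_{ii}),& i\in S,\\ 1/U_{ii},& i\in V,\end{cases}
\]
provided that the denominator of $\alpha_i$ is nonzero. The subgradients at the kinks are
\begin{equation}\label{eq:gamma}
 \bm\gamma_V=-(\Av\Av^\top)^{-1}\Av\Big[\nabla R(\hb)+\sum_{j\in S}\xv_jg_j\Big].
\end{equation}
In particular, if $\Yv$ and $\Av\Av^\top$ are invertible, then so is $\Bv$, and
\begin{equation}\label{eq:GU}
 \Uv=(\Av\Yv^{-1}\Av^\top)^{-1},\qquad \Gv=\Yv^{-1}-\Yv^{-1}\Av^\top\Uv\Av\Yv^{-1}.
\end{equation}
\end{theorem}

\subsection{Nonsmooth Separable Regularizer}
Now let the losses be $C^2$ and let $R(\be)=\sum_k r(\beta_k)$. We take $F=\sum_j\ell_j(\xv_j^\top\cdot)$, $f_k=r$ and $\av_k=\ev_k$. Then $S$ is the active set, and
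\[
 \Yv_{S,S}=\Xv_{\cdot,S}^\top\Dv\Xv_{\cdot,S}+\diag[\ddot r(\hat\beta_k)]_{k\in S}.
\]

\begin{theorem}[{cf.\ \cite[Theorem 4.2]{WZ}}]\label{thm:reg}
Suppose that Assumption~\ref{as:main} holds and $\Yv_{S,S}$ is invertible. Then $\Bv$ is invertible and $W_{ii}=\xv_{i,S}^\top(\Yv_{S,S})^{-1}\xv_{i,S}$. If $d_iW_{ii}\neq1$, then, as $h\downarrow0$,
\begin{equation}\label{eq:reglimit}
 \xv_i^\top\tb_h\to\xv_i^\top\hb+\frac{W_{ii}}{1-d_iW_{ii}}\,g_i .
\end{equation}
\end{theorem}

Both theorems are proved in Section~\ref{ssec:proof-primal}.

\begin{remark}\label{rem:compare}
Part 1 of Assumption~\ref{as:main} is the smoothness used in the proofs of \cite{WZ}, which pass to the limit in second derivatives away from the kinks. Part 2 is their strict subgradient condition. Our invertibility conditions hold whenever their limiting formulas are defined. We do not assume coercivity, uniqueness of $\hb$, or symmetry of $\phi$. In \cite[Theorem 4.1]{WZ} the term $\nabla R(\hb)$ of \eqref{eq:gamma} is printed with the opposite sign. The optimality equation, which their proof also uses, forces the sign given here.
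\end{remark}

\begin{remark}\label{rem:kernel}
We read the support condition of \cite{WZ} as saying that $\phi>0$ inside the support. If interior zeros are allowed, \eqref{eq:reglimit} can fail. To see this, take a smooth symmetric $\phi$ whose zeros in $[0,1)$ are $0<\tau_1<\tau_2<\cdots$ and their limit $\tau<1$, and put $\psi=2\Phi-1$. Use $\ell(u;y)=(u-y)^2/2$ and $r=|\cdot|$, with $p=1$, $n=2$, $x_1=x_2=1$ and $y_1=y_2=\psi(\tau)/2$. Then $\hat\beta=0$, its subgradient $\psi(\tau)$ lies in $(0,1)$, and the right side of \eqref{eq:reglimit} is $0$. Along $h_m=(\psi(\tau)-\psi(\tau_m))/(2\tau_m)\to0$, the smoothed minimizer is $h_m\tau_m$, and $\ddot r_{h_m}$ vanishes there. The left side is therefore $2h_m\tau_m-y_1$, which tends to $-y_1\neq0$.
\end{remark}

\begin{remark}
Theorem~\ref{thm:loss} requires neither coercivity nor an invertible $\Yv$. It therefore applies unchanged to a model with an unpenalized intercept, by using the design $[\bm1,\Xv]$. This case receives a separate treatment in \cite[Theorem 7.1]{WZ}.
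\end{remark}

\section{Smoothing the Proximal Formulation}\label{sec:prox}
In the setting of Theorem~\ref{thm:reg}, one may smooth $\eta=\prox_r$ instead of $r$. Define $\eta_h$ by \eqref{eq:smooth} and apply it coordinatewise.

\begin{theorem}[{cf.\ \cite[Theorem 5.1]{WZ}}]\label{thm:proxlimit}
Under all the hypotheses of Theorem~\ref{thm:reg}, the equation $\be=\eta_h(\be-\nabla F(\be))$ has a unique solution for small $h>0$. Compute \eqref{eq:prox} at this solution, with $\eta_h$ in place of $\prox_R$. As $h\downarrow0$, the resulting prediction converges to the right side of \eqref{eq:reglimit}.
\end{theorem}

The proof is in Section~\ref{ssec:proof-prox}.

\begin{remark}\label{rem:active}
The limit in \cite[Theorem 5.1]{WZ} uses the matrix $(\Jv_{S,S}\Xv_{\cdot,S}^\top\Dv\Xv_{\cdot,S}+\Iv-\Jv_{S,S})^{-1}\Jv_{S,S}$. This equals $(\Yv_{S,S})^{-1}$, since $J_{kk}=1/(1+\ddot r(\hat\beta_k))$ on $S$. The index set is printed there as the set of kinks, but the proof shows that the active set is meant.
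\end{remark}

\section{Equivalence of the Three Methods}\label{sec:equiv}
The three parts of the next theorem contain Theorems 6.1, 6.2 and 6.3 of \cite{WZ}, in that order. The \emph{dual point} of $\ell_j$ is $g_j=-\hat\theta_j$, and that of $R$ is $\Xv^\top\hth$.

\begin{theorem}\label{thm:equiv}
Let the $\ell_j$ and $R$ be twice differentiable.
\begin{enumerate}
\item[(i)] Let $f$ be one of these functions, and suppose that $f^*$ is twice differentiable at the dual point. Then $(\tilde f)^*$ is the second-order Taylor polynomial of $f^*$ there. If this hypothesis holds for every $f$, the dual of the surrogate problem and the surrogate of the dual problem thus have the same objective.
\item[(ii)] Suppose that every $\ell_j^*$ is twice differentiable at its dual point and that $\Mv$ is invertible. (The latter is automatic if $R^*$ is twice differentiable at its dual point.) Then $\Jv^{\rm D}$ exists, and \eqref{eq:dual} is defined exactly when \eqref{eq:primal} is. In that case
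\[
 K_{ii}\,\tilde y_{u,i}=\xv_i^\top\tb,
\]
which is the exact leave-$i$-out prediction of the surrogate problem. Moreover, if $\tilde\yv_a$ is $\yv_u$ with its $i$th entry replaced by $\tilde y_{u,i}$, then $[\prox_{(\tilde R)^*(\Xv_u^\top\cdot)}(\tilde\yv_a)]_i=0$.
\item[(iii)] The Jacobian $\Jv$ exists, \eqref{eq:prox} is defined exactly when \eqref{eq:primal} is, and then $\tb_{\rm P}=\tb$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{ssec:proof-equiv}. As observed in \cite{WZ}, any error bound for the primal prediction, such as that of \cite{RM}, then holds for the other two.

\section{Discussion}\label{sec:discussion}

\paragraph{The equivalence.} The proof in \cite{WZ} works in the dual. It computes the conjugates of the surrogates and the proximal map of the dual surrogate, compares that map with a differentiated resolvent, and differentiates a second resolvent for the proximal method. Lemma~\ref{lem:ls} replaces these calculations. We keep the chain rule in part (i) and the final cancellation in part (iii). Because the lemma works in the primal variable, part (ii) allows a singular $\nabla^2R(\hb)$, which the original proof excludes.

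\paragraph{The limits.} The proof in \cite{WZ} bounds the smoothed minimizers, identifies their limit along subsequences, and then treats the gradients, the second derivatives and the inverse Hessian in turn. It does so once for losses and once for regularizers. In Lemma~\ref{lem:rescale} the minimizer is constructed near $\hb$, so no global estimate is needed. Its gradients and curvatures are then explicit functions of the rescaled variable.

\paragraph{Scope.} All limits here are taken with the data fixed. We do not revisit the model-specific calculations of \cite[Section 8]{WZ}, such as the one for the nuclear norm.

\section{Proofs of the Main Results}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:equiv}}\label{ssec:proof-equiv}

\begin{lemma}\label{lem:ls}
Let $R$ be twice differentiable. Suppose that a matrix $\Zv$ and a vector $\zv$ satisfy $\Zv^\top(\zv-\Zv\hb)=\nabla R(\hb)$, and that $\Nv=\Qv+\Zv^\top\Zv$ is invertible. Then for small $\wv$, the function $\bv\mapsto\frac12\|\zv+\wv-\Zv\bv\|^2+R(\bv)$ has a minimizer $\bv(\wv)$ with
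\[
 \bv(\wv)=\hb+\Nv^{-1}\Zv^\top\wv+o(\|\wv\|),\qquad
 \prox_{R^*(\Zv^\top\cdot)}(\zv+\wv)=\zv+\wv-\Zv\bv(\wv).
\]
With $\tilde R$ in place of $R$, this holds for all $\wv$ and without a remainder.
\end{lemma}

\begin{proof}
The gradient of the function at $\hb+\de$ is $\Nv\de-\Zv^\top\wv+o(\|\de\|)$. The remainder does not depend on $\wv$, and it is zero for $\tilde R$. Take $\bv(\zero)=\hb$, and fix $c>\|\Zv\|/\lambda_{\min}(\Nv)$. For small $\wv\ne\zero$, the gradient has positive inner product with $\de$ on the sphere $\|\de\|=c\|\wv\|$. The minimum over the enclosed ball is therefore interior, and the gradient vanishes there. This gives the first formula.

The residual $\uv=\zv+\wv-\Zv\bv(\wv)$ satisfies $\Zv^\top\uv=\nabla R(\bv(\wv))$, so $\bv(\wv)\in\partial R^*(\Zv^\top\uv)$. Hence $\zv+\wv-\uv=\Zv\bv(\wv)$ is a subgradient of $R^*(\Zv^\top\cdot)$ at $\uv$, which is the second formula.
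\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equiv}]
(i) Let $\xv$ be the point at which $f$ is expanded, and let $q$ be the Taylor polynomial of $f^*$ at $\sv=\nabla f(\xv)$. Linearizing $\nabla f^*\circ\nabla f=\mathrm{id}$ at $\xv$ gives $\nabla q\circ\nabla\tilde f=\mathrm{id}$. Thus $\nabla^2f(\xv)$ has the inverse $\nabla^2f^*(\sv)$, and $\nabla q=(\nabla\tilde f)^{-1}=\nabla(\tilde f)^*$. Both $q$ and $(\tilde f)^*$ equal $\sv^\top\xv-f(\xv)$ at $\sv$, so they coincide. For $f=R$ we also get $\Mv\succeq\Qv\succ\zero$.

(ii) By the proof of (i), $\Kv^2=\Dv^{-1}$. Lemma~\ref{lem:ls} applies with $\Zv=\Xv_u$ and $\zv=\yv_u$, because $\Xv_u^\top\Kv\hth=\nabla R(\hb)$ and $\Nv=\Mv$. It gives
\[
 \Jv^{\rm D}=\Iv-\Xv_u\Mv^{-1}\Xv_u^\top,\qquad\text{so}\qquad J^{\rm D}_{ii}=1-d_iH_{ii}.
\]
Hence \eqref{eq:dual} and \eqref{eq:primal} are defined under the same condition, and by \eqref{eq:pred},
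\[
 K_{ii}\tilde y_{u,i}=\xv_i^\top\hb+\frac{g_i}{d_i}\Big(\frac1{1-d_iH_{ii}}-1\Big)=\xv_i^\top\tb .
\]
For $\tilde R$, the lemma gives $\prox_{(\tilde R)^*(\Xv_u^\top\cdot)}(\yv_u+\wv)=\Kv\hth+\Jv^{\rm D}\wv$ for all $\wv$. Its $i$th entry vanishes at $\wv=\tilde\yv_a-\yv_u=-(K_{ii}\hat\theta_i/J^{\rm D}_{ii})\ev_i$.

(iii) Apply the lemma with $\Zv=\Iv$ and $\zv=\hb-\Xv^\top\gv$. Then $\bv(\wv)=\prox_R(\zv+\wv)$, so $\Jv=(\Iv+\Qv)^{-1}$. Therefore $\Iv-\Jv+\Jv\Lv_i=\Jv(\Qv+\Lv_i)$, and cancelling $\Jv$ turns \eqref{eq:prox} into \eqref{eq:primal}.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:loss} and~\ref{thm:reg}}\label{ssec:proof-primal}

\begin{lemma}\label{lem:rescale}
Suppose that Assumption~\ref{as:main} holds and $\Bv$ is invertible. For small $h>0$, the function $P_h$ has a unique minimizer $\hb_h$, and $\Mv_h=\nabla^2P_h(\hb_h)$ is invertible. Put $\Dv_h=\diag[\ddot f_{k,h}(\av_k^\top\hb_h)]_{k\in V}$. As $h\downarrow0$, we have $\hb_h\to\hb$, $\dot f_{k,h}(\av_k^\top\hb_h)\to\gamma_k$ for every $k$, and
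\[
 \Dv_h^{-1}\to\zero,\qquad \Mv_h^{-1}\to\Gv,\qquad \Dv_h-\Dv_h\Av\Mv_h^{-1}\Av^\top\Dv_h\to\Uv .
\]
\end{lemma}

\begin{proof}
For $k\in V$ and $h>0$, define
\[
 \psi_k(t,h)=\dot f_{k,h}(v_k+ht)=\int\dot f_k(v_k+hs)\,\phi(t-s)\,ds .
\]
The derivative $\partial_t\psi_k$ is the same integral with $\dot\phi$ in place of $\phi$. The function $\dot f_k$ is monotone, and $\dot f_k(v_k+hs)\to\dot f_{k,\pm}(v_k)$ for $\pm s>0$ as $h\downarrow0$. By dominated convergence, $\psi_k$ and $\partial_t\psi_k$ are jointly continuous up to $h=0$, where
\[
 \psi_k(t,0)=\dot f_{k,-}(v_k)+\big(\dot f_{k,+}(v_k)-\dot f_{k,-}(v_k)\big)\Phi(t).
\]
By part 2 of Assumption~\ref{as:main}, $\psi_k(t_k^0,0)=\gamma_k$ for some $t_k^0\in(-1,1)$. Since $\phi(t_k^0)>0$, the matrix $\bm\Lambda=\diag[\partial_t\psi_k(t_k^0,0)]$ is positive definite.

Collect the remaining terms in $F_h=F+\sum_{k\in S}f_{k,h}(\av_k^\top\cdot)$. By \eqref{eq:smooth} and part 1 of the assumption, $\nabla F_h(\be)$ and $\nabla^2F_h(\be)$ are jointly continuous near $(\hb,0)$. Consider the following system in $(\be,\tv)\in\RR^p\times\RR^V$:
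\begin{equation}\label{eq:system}
 \nabla F_h(\be)+\sum_{k\in V}\psi_k(t_k,h)\av_k=\zero,\qquad \Av\be-\vv_V-h\tv=\zero .
\end{equation}
For $h>0$, eliminating $\tv$ gives $\nabla P_h(\be)=\zero$. For $h=0$, the system is solved by $(\hb,\tv^0)$, and its Jacobian there is the invertible matrix $\Bv\diag[\Iv,\bm\Lambda]$. The implicit function theorem yields solutions $(\hb_h,\tv_h)\to(\hb,\tv^0)$.

The gradients for $k\in S$ converge by continuity. For $k\in V$, the definition of $\psi_k$ gives
\[
 \dot f_{k,h}(\av_k^\top\hb_h)=\psi_k(t_{h,k},h)\to\gamma_k,\qquad
 h\Dv_h=\diag[\partial_t\psi_k(t_{h,k},h)]\to\bm\Lambda .
\]
Thus $\Dv_h^{-1}\to\zero$, and
\[
 \Bv_h:=\begin{bmatrix}\nabla^2F_h(\hb_h)&\Av^\top\\ \Av&-\Dv_h^{-1}\end{bmatrix}\to\Bv .
\]
For small $h$, the matrix $\Bv_h$ is therefore invertible, and so is its Schur complement $\Mv_h=\nabla^2F_h(\hb_h)+\Av^\top\Dv_h\Av$. Since $P_h$ is convex, its stationary point $\hb_h$ is its unique minimizer. Finally, the diagonal blocks of $\Bv_h^{-1}$ are $\Mv_h^{-1}$ and $\Dv_h\Av\Mv_h^{-1}\Av^\top\Dv_h-\Dv_h$, and they converge to those of $\Bv^{-1}$.
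\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:loss}]
We take the limit in \eqref{eq:pred} for the smoothed problem. Put $H_h=\xv_i^\top\Mv_h^{-1}\xv_i$ and $d_h=\ddot\ell_{i,h}(\xv_i^\top\hb_h)$. By Lemma~\ref{lem:rescale}, it remains to show that $H_h/(1-d_hH_h)\to\alpha_i$. For $i\in S$, this follows from $H_h\to W_{ii}$ and $d_h\to d_i$. For $i\in V$, the lemma gives $1/d_h\to0$ and $d_h-d_h^2H_h\to U_{ii}$, so
\[
 \frac{H_h}{1-d_hH_h}=\frac1{d_h-d_h^2H_h}-\frac1{d_h}\to\frac1{U_{ii}} .
\]
In both cases $d_hH_h\neq1$ for small $h$, so $\tb_h$ is defined.

Invertibility of $\Bv$ makes the rows of $\Av$ independent. Multiplying the equation in Assumption~\ref{as:main} by $(\Av\Av^\top)^{-1}\Av$ gives \eqref{eq:gamma}. If $\Yv$ and $\Av\Av^\top$ are invertible, then $\Yv\succ\zero$ and $\Av\Yv^{-1}\Av^\top\succ\zero$, and block inversion of $\Bv$ gives \eqref{eq:GU}.
\end{proof}

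\begin{proof}[Proof of Theorem~\ref{thm:reg}]
The system $\Yv\de+\Av^\top\wv=\xv$, $\Av\de=\zero$ now reads
\[
 \de_V=\zero,\qquad \Yv_{S,S}\de_S=\xv_S,\qquad \wv=(\xv-\Yv\de)_V .
\]
Hence $\Bv$ is invertible, and $\Gv$ is $(\Yv_{S,S})^{-1}$ padded with zeros. Lemma~\ref{lem:rescale} gives $\hb_h\to\hb$ and $\xv_i^\top\Mv_h^{-1}\xv_i\to W_{ii}$. Since $\ell_i$ is $C^2$, we may pass to the limit in \eqref{eq:pred}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:proxlimit}}\label{ssec:proof-prox}

\begin{proof}
The $k$th entry of $\hb-\nabla F(\hb)$ is $\hat\beta_k+\gamma_k$. Near this point, $\eta=(\mathrm{id}+\partial r)^{-1}$ is constant if $k\in V$, and it is the $C^1$ inverse of $\mathrm{id}+\dot r$ if $k\in S$. So $\Jv$ is diagonal, with entries $0$ on $V$ and $1/(1+\ddot r(\hat\beta_k))$ on $S$. It also follows that
\[
 T(\be,h)=\be-\eta_h(\be-\nabla F(\be))
\]
and $\partial_{\be}T$ are jointly continuous near $(\hb,0)$. At that point $T=\zero$, and $\partial_{\be}T$ equals $\Nv=\Iv-\Jv+\Jv\Xv^\top\Dv\Xv$. The equation $\Nv\de=\Jv\xv$ reads $\de_V=\zero$, $\Yv_{S,S}\de_S=\xv_S$. Hence $\Nv$ is invertible and $\Nv^{-1}\Jv=\Gv$.

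The implicit function theorem gives isolated zeros of $T(\cdot,h)$ that converge to $\hb$. The corresponding matrices satisfy $\Nv_h^{-1}\Jv_h\to\Gv$. By \eqref{eq:SM}, the proximal prediction has the form \eqref{eq:pred}, with $\xv_i^\top\Nv_h^{-1}\Jv_h\xv_i$ in place of $H_{ii}$. It therefore has the stated limit.

For uniqueness, note that $\eta_h$ is nondecreasing and $1$-Lipschitz, as $\eta$ is. Every such function on $\RR$ is the proximal map of a closed proper convex function $\rho$ \cite{Moreau}. The zeros of $T(\cdot,h)$ are then the minimizers of $F(\be)+\sum_k\rho(\beta_k)$. They form a convex set with an isolated point, hence a single point.
\end{proof}

\end{document}
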